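\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\g}{\mathfrak{g}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A SQUARE-ROOT LAW, UP TO A LOGARITHM, FOR SETPOINT CONTROL OF HETEROGENEOUS THERMOSTATIC LOADS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diverse population of thermostatically controlled loads (TCLs) is usually modeled as a damped system, in which a small common setpoint signal has a small effect on aggregate power. We determine, up to a logarithm, how small the signal must be for this to hold. We use the first-order hybrid model with constant parameters in a compact set, thermal noise of small intensity $\nu$, and a long lead time $T$. The size of a signal includes its first two derivatives. The critical size is $\delta_*=\max(T^{-1/2},\nu)$. If the parameter set avoids duty cycle $1/2$, one randomized open-loop signal of size $O(\delta_*)$ brings each load, with high probability, close to a phase prescribed as any continuous function of its parameters. In particular, nearly all loads can be made ON, or OFF, at a chosen instant. The constants do not depend on the number of loads, but we do not estimate them. Conversely, suppose the population starts in steady state and the cycling frequency has a bounded density given the other parameters. Then the effect on aggregate power of every signal of size $o(\delta_*/\log(1/\delta_*))$ tends to zero.
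\end{abstract}

\section{INTRODUCTION}

Air conditioners and refrigerators store enough thermal energy to help balance a power system. The simplest way to use that storage is to broadcast one setpoint offset to all of them. Customers should not notice the offset, so it is important to know how much authority a very small offset has over a realistic population.

Physically based TCL models go back to \cite{ihara}, and their Fokker--Planck description to \cite{malhame}. Control through a common setpoint was proposed in \cite{callaway}. Kundu, Sinitsyn, Backhaus and Hiskens \cite{kundu} derived a transfer function for identical noise-free loads. It is undamped, so a resonant signal of size about $1/T$ has a large effect in time $T$. They represented heterogeneity and noise by a fitted damping term, suggested probing such populations with pulses, and left the analysis of both effects open. Later studies related the decay of transients to parameter spread \cite{perfumo} and to noise \cite{chertkov}. Others avoided the oscillations through new device protocols \cite{safe}, designed feedback for the Fokker--Planck model \cite{zheng}, or estimated capacity under periodic signals from entrainment regions \cite{bomela}.

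Steering many systems with one input is the subject of ensemble control. Finite families of oscillators are treated in \cite{ldr,zlotnik}. For a continuum, Lie brackets and polynomial approximation give controllability of Bloch equations \cite{likhaneja} and of driftless systems \cite{abs}. A TCL population has a continuum of natural frequencies, and a small input cannot cancel that drift. We know of no earlier result that gives the required input size for such a population in terms of lead time and noise.

In this paper we show that the required size is $\delta_*=\max(T^{-1/2},\nu)$, up to a logarithm, as $\delta_*\to0$. Signals are measured in $C^2$ and parameters lie in a compact set. Theorem~\ref{steer} shows that a signal of size $O(\delta_*)$ can assign phases, approximately and with high probability, across a four-parameter continuum of loads with duty cycle different from $1/2$. Theorem~\ref{weak} shows that a logarithmically smaller signal cannot appreciably move a steady population whose frequencies have a bounded conditional density. Theorem~\ref{law} combines the two. Thus heterogeneity replaces the resonant scale $1/T$ by $T^{-1/2}$, and only noise gives protection for all time.

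The construction rests on echoes. These are classical for spins \cite{hahn}, and were analyzed to second order for two pulses applied to phase oscillators in \cite{ott}, where diagnostic uses were also suggested. Refocusing a long pulse by a faster copy is known in magnetic resonance \cite{bohlen}. The new step is to replay one random burst at many speeds, so that the echoes dominate the disorder that the signal itself creates. After that step we follow the bracket method of \cite{likhaneja,abs}. The converse combines Plancherel's theorem with a dyadic argument in the manner of Young \cite{young} and of Christ and Kiselev \cite{ck}.

\section{PHASE DYNAMICS OF LOADS}

\subsection{Model development}

Let $x$ be the temperature of a cooling load minus its nominal setpoint $\theta_s$, and let $[-h,h]$ be its deadband. With thermal capacitance $\mathsf C$, resistance $\mathsf R$ and cooling power $\mathsf P$, put $a=1/(\mathsf{CR})$, $A=\theta_{amb}-\theta_s$ and $B=\mathsf{PR}-A$. The model of \cite{kundu}, with Brownian noise added, is
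\begin{equation}\label{model}
dx=\begin{cases}-a(B+x)\,dt+\nu\,dW, & \text{ON state},\\ \phantom{-}a(A-x)\,dt+\nu\,dW, & \text{OFF state}.\end{cases}
\end{equation}
Under a setpoint signal $u(t)$, the load switches ON when $x$ reaches $u+h$ and OFF when $x$ reaches $u-h$. Hence $x\le u+h$ in the OFF state and $x\ge u-h$ in the ON state. Signals are independent of the noise and of the initial states. Their size
\[
\|u\|=\sup_t\big(|u|+|u'|+|u''|\big)
\]
is always small.

The \emph{type} of a load is $\kappa=(a,A,B,h)$. Types range over a compact set $K$ on which $a>0$ and $A,B>h>0$. Constants $c,C$ may depend on $K$ and may change from line to line. The free cooling and heating times are
\[
T_c=\frac1a\log\frac{B+h}{B-h},\qquad T_h=\frac1a\log\frac{A+h}{A-h}.
\]
We write $\tau=T_c+T_h$ for the period, $\omega=1/\tau$ for the frequency, and $d=T_c/\tau$ for the duty cycle. A \emph{population} is a probability measure $\mu$ on $K$, with loads weighted by rated power. Its normalized aggregate power and baseline are
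\[
y(t)=\int \mathbb P(\text{ON at time }t)\,d\mu,\qquad \bar y=\int d(\kappa)\,d\mu .
\]

A load with $|x|>h+\|u\|$ drifts inward at speed at least $a|x|$. For a load that starts in its deadband, It\^o's formula therefore gives, at all later times,
\begin{equation}\label{excursion}
\E\,(|x|-h-\|u\|)_+^2\le \nu^2/(2a).
\end{equation}

\subsection{Switching maps}

Number the switchings by $n=2k+j$, where $j=0$ for switching ON and $j=1$ for switching OFF. Put $\vartheta_n=k+jd$. At time $t$, the \emph{due time} of the next switching is
\[
s=t+\frac1a\log\frac{A-x}{A-h}\quad\text{(OFF)},\qquad s=t+\frac1a\log\frac{B+x}{B-h}\quad\text{(ON)}.
\]
If that switching has number $n$, define the \emph{phase} $\phi$ by $s=\tau(\vartheta_n+\phi)$. Its class in $\T=\mathbb R/\Z$ does not depend on the numbering. Without signal or noise the phase is constant. The steady state of \cite{kundu} is the one in which $x$ lies in the deadband and $\phi$ is uniform on $\T$ for each type. The definition gives
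\begin{equation}\label{position}
\vartheta_{n-1}-C(|x|-h)_+\le\omega t-\phi\le\vartheta_n+C\|u\| .
\end{equation}
Up to these margins, the load is ON exactly when $\omega t-\phi\in(0,d)$ modulo one.

Between switchings, $d\phi=d\mathcal N$, where
\begin{equation}\label{noise}
d\mathcal N=\nu\zeta\,dW+\tfrac12\nu^2\,\partial_x\zeta\,dt,\qquad \zeta=\omega\,\partial s/\partial x .
\end{equation}
Both $\zeta$ and $\partial_x\zeta$ are bounded, and $\zeta$ does not vanish.

At a switching, $x=u(t)\pm h$. So $s=t+\alpha_j(u(t))$ just before it, and the phase jumps by $J_j(u(t))$, where $\alpha_j$ and $J_j$ are analytic and vanish at zero. Explicitly,
\[
a\tau J_0(u)=\log\frac{1+u/(B+h)}{1-u/(A-h)},\qquad a\tau J_1(u)=\log\frac{1-u/(A+h)}{1+u/(B-h)} .
\]
The gains $\gamma_j=J_j'(0)$ are
\begin{equation}\label{gains}
\gamma_0=\frac{e^{a\tau}-1}{2ha\tau}\,e^{-aT_c},\qquad \gamma_1=-\frac{e^{a\tau}-1}{2ha\tau}\,e^{-aT_h}.
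\end{equation}
They depend only on $(A,B,h)$. With $\ee(z)=e^{2\pi iz}$, we will use
\[
\lambda=\gamma_0+\gamma_1,\qquad \Gamma_p=\gamma_0+\gamma_1\ee(pd),\qquad c_p=\gamma_0^2+\gamma_1^2\ee(pd).
\]
If $d\ne1/2$, then $\lambda\neq0$ and $c_1\ne0$.

For small $u$, the relation between $s$ and $t$ can be inverted. With or without noise, switching $n$ thus applies an increasing map $\phi\mapsto\phi+G_n(\phi)$, where
\begin{equation}\label{kick}
G_n(\phi)=\gamma_ju(s)+\beta_ju(s)^2+\tilde\beta_ju(s)u'(s)+O(\|u\|^3),\qquad s=\tau(\vartheta_n+\phi).
\end{equation}
The coefficients $\beta_j,\tilde\beta_j$ depend only on the type.

For a compactly supported signal, let $F$ be the composition of all these maps in order. It takes the phase of a noise-free load before the signal to its phase afterwards. Write $F=F^{\ge n}\circ F^{<n}$ for its splitting at switching $n$. Since $G_n(\phi+1)=G_{n+2}(\phi)$, we have $F(\phi+1)=F(\phi)+1$ and $F^{<n}(\phi+1)=F^{<n+2}(\phi)+1$.

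\section{SETPOINT VARIATION AND ECHOES}

By (\ref{kick}), a load samples the signal near the times $\tau(k+\phi)$ when it switches ON. Suppose a burst $Z(t)$, sent at negative times, is replayed as $Z((1+1/m)t)$. The load meets the same sample twice when $(1+1/m)(k+\phi)=k'+\phi$. This requires $\phi\in\Z$, whatever the period may be. A replay can therefore act coherently on loads with different periods. We now compute this effect.

In this section $\nu=0$, and $d\ne1/2$ on $K$.

\subsection{A single burst}

Define $\ell>0$ by $5\ell=\min_K\tau\operatorname{dist}(d,\frac12\Z)$, so that $T_c,T_h\ge5\ell$. Fix a real smooth bump $g$ supported in $(0,\ell)$. Let $\rho(s)=\ell^{-1}\int g(t+s)g(t)\,dt$, with $g$ scaled so that $\rho(0)=1/\pi$. For a carrier frequency $M$ and an interval $[-S-L,-S]$, put
\[
Z(t)=\ee(Mt)\sum_i\xi_i\,g(t-i\ell-t_0).
\]
The sum is over the $i$ for which $[i\ell,(i+2)\ell]$ lies in the interval. The $\xi_i$ are uniform on the unit circle, $t_0$ is uniform on $[0,\ell]$, and all are independent. Then $\E Z(t)Z(t')=0$, and
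\begin{equation}\label{cov0}
\E Z(t)\overline{Z(t')}=\ee(M(t-t'))\,\rho(t-t')
\end{equation}
whenever $t$ lies at least $2\ell$ inside the interval.

A \emph{burst} is a signal $u(t)=\delta\Re[bZ(rt)]$ with $|b|\le1$, $1\le r\le2$, $\delta=\eta/\sqrt L$ and $\eta\le1$. Its phase displacement and the linear part of that displacement are
\[
f(\phi)=F(\phi)-\phi,\qquad V(\phi)=\sum_n\gamma_j\,u(\tau(\vartheta_n+\phi)).
\]
A subscript $M$ marks constants that may depend on $M$.

\begin{lemma}\label{burst}
For $L$ large in terms of $M$, the following hold uniformly in the type and in $\phi$.
\begin{enumerate}
\item[(a)] Both $\|f\|_{C^2}$ and $\sup_n\|\log (F^{<n})'\|_{C^1}$ are $O_M(\eta)$ in $L^q(\mathbb P)$, for each $q<\infty$.
\item[(b)] Both $f(\phi)-V(\phi)$ and $f'(\phi)-V'(\phi)$ are $O_M(\eta^2)$ in $L^2(\mathbb P)$.
\item[(c)] $|\E f(\phi)|\le C|b|^2\eta^2+C_M\delta\eta^2$, with $C$ independent of $M$.
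\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $t_0$. Let $\phi_n=F^{<n}(\phi)$ and $s_n=\tau(\vartheta_n+\phi_n)$. For large $L$ we have $s_{n}-s_{n-1}\ge4\ell$. Only a deterministic range of $O(L)$ switchings therefore matters.

Let $\mathcal F_n$ reveal the coefficients of the bumps of $u$ that start before $s_{n-1}+\ell$. Switching $n$ depends only on bumps that meet $(s_n-\ell,s_n+\ell)$. By induction, $\phi_n$ and its derivatives in $\phi$ are $\mathcal F_n$-measurable, while those bumps are still independent and uniform given $\mathcal F_n$.

Put $\Lambda_n=\log(1+G_n')$. The difference $G_n-\gamma_ju(s)$ is $O_M(\delta^2)$, and so are its derivatives. Hence $G_n$, $\Lambda_n$, $\Lambda_n'$ and $\Lambda_n''$, evaluated at $\phi_n$, are $O_M(\delta)$ and have conditional mean $O_M(\delta^2)$. Let $Y_n$ be any one of these sequences, and let $H_n$ be $\mathcal F_n$-measurable. For $q\ge2$, the Burkholder and Doob inequalities give
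\begin{equation}\label{bdg}
\Big\|\max_k\Big|\sum_{n<k}H_nY_n\Big|\Big\|_q\le C_{M,q}\,\eta\,\sup_n\|H_n\|_q .
\end{equation}
The quantity $z_k=\log\phi_k'$ satisfies
\[
z_k=\sum_{n<k}\Lambda_n,\qquad z_k'=\sum_{n<k}\Lambda_n'e^{z_n},\qquad z_k''=\sum_{n<k}\big(\Lambda_n''e^{2z_n}+\Lambda_n'z_n'e^{z_n}\big).
\]
Also $\E e^{qz_k}\le(1+C_{M,q}\delta^2)^{O(L)}\le C_{M,q}$. Applying (\ref{bdg}) in turn, we find that the maxima over $k$ of $|\phi_k-\phi|$, $|z_k|$, $|z_k'|$ and $|z_k''|$ are $O_M(\eta)$ in every $L^q$. By H\"older's inequality, so are $f',f''$ and $f'''$. The bound $\sup_{[0,1]}|v|\le\int_0^1(|v|+|v'|)$ and periodicity now give (a).

For (b), let $s_n^0=\tau(\vartheta_n+\phi)$, and stop at the first $n$ with $|s_n-s_n^0|>\ell/2$. Until then, $u(s_n)-u(s_n^0)$ is a martingale difference of size $O_M(\delta|\phi_n-\phi|)$. The stopped sum is thus $O_M(\eta^2)$ in $L^2$. The nonlinear terms of (\ref{kick}) add $O_M(\delta^2L)=O_M(\eta^2)$. The same argument with $u'$ compares $\log F'$ with $V'$, and $f'-\log F'=O_M(\eta^2)$ in $L^2$. Stopping has probability $O_M(\eta^4)$, and $f,f',V,V'$ are $O_M(\eta)$ in $L^4$. That event therefore also contributes $O_M(\eta^2)$.

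For (c), the conditional mean of $u(s)$ at $s=s_n$ is zero. The conditional mean of $u(s)^2$ is $\frac12\delta^2|b|^2|Z(rs)|^2$, and that of $u(s)u'(s)$ is half the derivative of this expression. The bumps are disjoint, so $|Z|^2$ depends on neither $M$ nor the $\xi_i$. Summing (\ref{kick}) gives (c).
\end{proof}

\subsection{A burst and its replays}

Fix $\Omega>0$ and let $K_\Omega=K\cap\{\omega\ge\Omega\}$. Let $w$ be a smooth complex function whose support is a compact subset of $(0,3\Omega)$ of diameter at most $\Omega/2$. Constants may now depend on $w$ and $\Omega$. For each integer $m$ with $M/m\in\operatorname{supp}w$, put
\[
r_m=1+1/m,\qquad b_m=M^{-1/2}w(M/m).
\]
Put also $r_0=b_0=1$. The nonzero indices are of order $M$, so $\sum|b_m|^2=O(1)$. An \emph{echo block} is the signal
\begin{equation}\label{block}
u(t)=\frac{\eta}{\sqrt L}\,\Re\sum_m b_mZ(r_mt),\qquad L=S/M^3,
\end{equation}
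with the same $Z$ in every term. Distinct $r_m$ differ by at least $c/M^2$. For large $M$ the bursts therefore lie in $(-2S,-S/2)$, in order of increasing $r_m$, with gaps proportional to $S$. Their joint effect is described by the vector field
\[
X_w(\kappa,\phi)=\sum_{p=1}^2\frac1p\Re\big[\,i\,w(p\omega)\,c_p\,\ee(p\phi)\big].
\]

\begin{lemma}\label{echo}
Fix a large $M$ and $\eta\le1$. As $S\to\infty$, uniformly in $\kappa\in K_\Omega$ and $\phi$, the block (\ref{block}) satisfies
\begin{align*}
\E[F(\phi)-\phi]&=\eta^2\big(\sqrt M\,X_w+O(1)+O_M(\eta)\big)+o(1),\\
\E[(F(\phi)-\phi)^2]&=\eta^2\big(O(1)+O_M(\eta)\big)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $f_m$ and $V_m$ belong to burst $m$. Expand the composition of the burst maps by Taylor's formula and use Lemma~\ref{burst}(a,b). This needs no independence between bursts. It gives $F-\phi=\sum V_m+O_M(\eta^2)$ in $L^2$, and
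\[
F-\phi=\sum_mf_m+\sum_{r_k<r_m}V_m'V_k+O_M(\eta^3)\quad\text{in }L^1 .
\]
By Lemma~\ref{burst}(c), the first sum has mean $O(\eta^2)+o(1)$. It remains to compute the covariances of the $V_m$.

Write $r_m/r_k=P/Q$ in lowest terms. For integers $n,n'$,
\[
r_m\tau(n+\phi)-r_k\tau(n'+\psi)=\frac{r_k\tau}{Q}\,(Pn-Qn'+P\phi-Q\psi).
\]
As $n$ runs over $Q$ consecutive integers and $n'$ over $\Z$, the number $Pn-Qn'$ runs once over $\Z$. Burst $m$ contains $L/(r_m\tau Q)+O(1)$ such groups of $n$. Let $\hat\rho(\xi)=\int\rho(s)\ee(-\xi s)\,ds$, which decays rapidly. Equation (\ref{cov0}) and Poisson summation give
\begin{equation}\label{cov}
\E V_m(\phi)V_k(\psi)=\frac{\eta^2\omega^2}{2r_mr_k}\Re\Big[b_m\bar b_k\sum_{p\in\Z}\hat\rho\Big(\frac{pQ\omega}{r_k}-M\Big)\Gamma_{pP}\overline{\Gamma_{pQ}}\;\ee\big(p(P\phi-Q\psi)\big)\Big]+O_M(\delta^2).
\end{equation}
The error comes from the ends of the bursts, and has the same bound after differentiation in $\phi$. There are three cases.

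If $m=k$, then $P=Q=1$. These terms add $O(\eta^2\sum|b_m|^2)=O(\eta^2)$ to the second moment.

If $m\ne k$ and both are nonzero, then
\[
\frac1Q\le\Big|\frac{r_m}{r_k}-1\Big|\le\frac{\Omega}{2Mr_k},
\]
so $Q\omega/r_k\ge2M$. Every argument of $\hat\rho$ then has modulus at least $\max(M,c|p|Q)$. These terms and their derivatives add $O(\eta^2/M)$ in total.

If $k=0$ and $m\ne0$, then $P=m+1$ and $Q=m$. For $p\notin\{1,2\}$ we have $|pm\omega-M|\ge cM(1+|p|)$, because $\operatorname{supp}w$ lies below $3\Omega$. Those terms again add $O(\eta^2/M)$. The terms $p=1,2$ add $O(\eta^2/\sqrt M)$ to the second moment. To $\sum_m\E V_m'V_0$ they add
\begin{equation}\label{main}
\frac{\pi\eta^2\omega^2}{\sqrt M}\sum_{p=1}^2\Re\Big[\,i\,\ee(p\phi)\sum_m pm\,w(M/m)\,\hat\rho(pm\omega-M)\,\Gamma_{p(m+1)}\overline{\Gamma_{pm}}\Big].
\end{equation}
The function $v\mapsto v\,w(1/v)$, extended by zero to $v\le0$, is Lipschitz. So we may sum over all $m\in\Z$ and use
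\[
pm\,w(M/m)=M\tau\,w(p\omega)+O(|pm\omega-M|).
\]
The error changes (\ref{main}) by $O(\eta^2/\sqrt M)$. Next,
\[
\Gamma_{p(m+1)}\overline{\Gamma_{pm}}=c_p+\gamma_0\gamma_1\big(\ee(p(m+1)d)+\ee(-pmd)\big).
\]
A second Poisson summation gives
\[
\sum_{m\in\Z}\hat\rho(pm\omega-M)\,\ee(pmv)=\frac\tau p\sum_{n\in\Z}\rho\big(\tau(v-n/p)\big)\,\ee\big(M\tau(v-n/p)\big).
\]
By the choice of $\ell$, this equals $\tau/(\pi p)$ for $v=0$ and vanishes for $v=\pm d$. Hence (\ref{main}) equals $\eta^2\sqrt M\,X_w+O(\eta^2/\sqrt M)$.
\end{proof}

The mean displacement exceeds the variance by the factor $\sqrt M$. This gain, which comes from using one burst many times, lets a random signal produce an almost deterministic motion.

\section{CONTROL LAW}

We continue to assume $d\ne1/2$ on $K$. Noise is restored in the proof of Theorem~\ref{steer}.

\subsection{Programs}

An \emph{offset block} is a signal $u(t)=S^{-1}g_1(t/S)$, where $g_1$ is smooth and compactly supported in $(-2,-1/2)$. Under this signal, due times of the same kind are spaced by $\tau+O(1/S)$. The sum of the jumps (\ref{kick}) is then a Riemann sum, and $F(\phi)\to\phi+\lambda\omega\int g_1$ uniformly as $S\to\infty$.

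A \emph{program} is a finite list of echo and offset blocks, with everything fixed except $S$. To run it with lead time $T$, give block $k$ the value $S=2\cdot4^{-k}T$, and use independent randomness in each block. Block $k$ then lies in $(-4^{1-k}T,-4^{-k}T)$. The whole signal is supported in $[-T,-cT]$ and has size at most $C/\sqrt T$, where $c,C$ depend on the program.

Call a continuous map $\Psi:K_\Omega\times\T\to\T$ \emph{realizable} if, for every $\varepsilon>0$, some program satisfies
\[
\sup_{\kappa\in K_\Omega,\ \phi\in\T}\mathbb P\big(\operatorname{dist}(F(\phi),\Psi(\kappa,\phi))>\varepsilon\big)\le\varepsilon\qquad\text{for all large }T .
\]
Uniform limits of realizable maps are realizable. So are compositions, by concatenating programs.

Consider vector fields $X(\kappa,\phi)$ on $\T$ whose $\phi$-derivatives of all orders are continuous on $K_\Omega\times\T$. Let $\g$ be the set of those whose flows are realizable for all real times. The product formulas for the flows of a sum and of a bracket converge uniformly on $K_\Omega\times\T$. Hence $\g$ is a Lie algebra, closed under uniform limits within this class of fields.

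Offset blocks show that the rotation field $\lambda\omega$ belongs to $\g$. So does each $X_w$. To see this, use $N$ echo blocks with $\eta^2=1/(N\sqrt M)$. By Lemma~\ref{echo}, each increment of the phase has conditional mean $(X_w+O(\epsilon))/N$ and conditional second moment $O(\epsilon/N)$, where
\[
\epsilon=M^{-1/2}+C_MN^{-1/2}+o(1)\qquad(T\to\infty).
\]
By the Doob and Gronwall inequalities, the final phase is within $O(\sqrt\epsilon+1/N)$, in $L^2$, of the time-one flow of $X_w$. Choose $M$, then $N$, then $T$ large. Other flow times follow by scaling $w$.

\subsection{Separating the types}

Let $\chi(\omega)\in[0,1]$ be smooth, supported in $(0.9\Omega,1.3\Omega)$, and equal to one on $[\Omega,1.2\Omega]$.

\begin{lemma}\label{fields}
For every continuous $\Phi:K\to\T$, the fields $\chi(\omega)^2$ and $-\chi(\omega)\sin2\pi(\phi-\Phi(\kappa))$ belong to $\g$.
\end{lemma}

\begin{proof}
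Write $E_p[z]$ for the complex field $z(\kappa)\ee(p\phi)$, so that
\begin{equation}\label{bracket}
\big[E_p[z],E_q[z']\big]=2\pi i(q-p)E_{p+q}[zz'].
\end{equation}
The algebra $\g_{\mathbb C}=\g+i\g$ is closed under conjugation. Combining $X_w$ and $X_{iw}$ shows that it contains $E_1[w(\omega)c_1]+\frac12E_2[w(2\omega)c_2]$. By a partition of unity, the restriction on the diameter of $\operatorname{supp}w$ can now be dropped.

Let $K'=K\cap\{\Omega\le\omega\le1.3\Omega\}$. Let $\mathcal Z$ be the closed space of all $z\in C(K')$ for which $E_1[\chi z]$, extended by zero, lies in $\g_{\mathbb C}$. Since $\chi(2\omega)=0$ on $K_\Omega$, the space $\mathcal Z$ contains $\omega^nc_1$ for all $n\ge0$. By (\ref{bracket}), it is stable under multiplication by $z'$ whenever some member of $\g_{\mathbb C}$ equals $E_0[z']$ on $K'$.

One such multiplier is $\lambda\omega$. Suitable choices of $w$ give fields equal on $K'$ to $E_1[c_1]$ and to $E_2[c_2]$. Bracketing the first once, and the second twice, with $E_{-1}[\bar c_1]$ gives the multipliers $|c_1|^2$ and $c_2\bar c_1^{\,2}$. Thus $\mathcal Z$ contains $c_1$ times every polynomial in
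\begin{equation}\label{invariants}
\omega,\qquad\lambda\omega,\qquad|c_1|^2,\qquad c_2\bar c_1^{\,2},\qquad\bar c_2c_1^2 .
\end{equation}

We claim that these functions separate the types. The numbers $c_p$ are the trigonometric moments of the measure on $\T$ with mass $\gamma_0^2$ at $0$ and mass $\gamma_1^2$ at $d$. Suppose two types share the values (\ref{invariants}). After rotating one of their measures, we obtain measures $\mathfrak m,\mathfrak m'$ with the same first and second moments.

We use Carath\'eodory's uniqueness argument. Say $\mathfrak m'(\T)\ge\mathfrak m(\T)$, and let $q(\theta)$ be the product of $\sin^2\pi(\theta-\theta_i)$ over the two atoms $\theta_i$ of $\mathfrak m'$. This trigonometric polynomial has degree two, so
\[
0\le\int q\,d\mathfrak m=-\big(\mathfrak m'(\T)-\mathfrak m(\T)\big)\int_0^1q\,d\theta\le0 .
\]
The measures therefore have the same mass and the same atoms. Their first moments agree, so they are equal.

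It follows that the two types have the same $(\gamma_0^2,\gamma_1^2,d)$, or else the two gains are exchanged. An exchange would reverse the sign of $\lambda=|\gamma_0|-|\gamma_1|\ne0$. So $\gamma_0,\gamma_1,T_c,T_h$ all agree. By (\ref{gains}), $a=\log|\gamma_0/\gamma_1|/(T_h-T_c)$. Then $\gamma_0$ determines $h$, and $T_h,T_c$ determine $A,B$. This proves the claim.

Since $c_1\ne0$, the Stone--Weierstrass theorem gives $\mathcal Z=C(K')$. The field $E_1[\chi\ee(-\Phi)]$ thus lies in $\g_{\mathbb C}$. Its imaginary part, and its bracket with its conjugate, give the two fields.
\end{proof}

\subsection{Steering the population}

\begin{theorem}\label{steer}
Let $K$ be a compact set of types with $d\ne1/2$, let $\Phi:K\to\T$ be continuous, and let $\varepsilon>0$. There are $c,C>0$ such that, for each $T\ge C$, there is a random smooth signal with
\[
\operatorname{supp}u\subset[-T,-cT],\qquad\|u\|\le C/\sqrt T
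\]
and the following property. Every load of type $\kappa\in K$, with noise $\nu\le c/\sqrt T$ and with $|x|\le h+1$ at time $-T$, has phase within $\varepsilon$ of $\Phi(\kappa)$ at time $0$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
First let $\nu=0$. Cover the frequency range by $J$ consecutive bands $[\Omega,1.2\Omega]$, and treat them from highest to lowest. Put $\varepsilon'=\varepsilon/(4J)$, where we may assume $\varepsilon<1$, and fix an integer $n\ge1/\varepsilon'$.

For each band, run the flow of $\chi^2$ for a time drawn uniformly from $\{\varepsilon'/n,2\varepsilon'/n,\dots,\varepsilon'\}$. For a load in the band, at most one choice leaves its phase within $\varepsilon'/(3n)$ of $\Phi+\frac12$. Then run the flow of $-\chi\sin2\pi(\phi-\Phi)$ long enough to bring all other phases in the band within $\varepsilon'$ of $\Phi$. This second flow never increases the distance to $\Phi$, for any type in $K_\Omega$. By Lemma~\ref{fields}, each of the $n$ compositions is realized on $K_\Omega$ by a program with tolerance $\varepsilon'$.

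Whatever the earlier stages did to a load, its own stage leaves it within $2\varepsilon'$ of $\Phi$, except with probability $2\varepsilon'$. The load belongs to $K_\Omega$ in all later stages. Each of them adds at most $2\varepsilon'$ to the distance and $\varepsilon'$ to the failure probability. This proves the noise-free statement with $\varepsilon/2$ in place of $\varepsilon$. Only finitely many programs can occur, so the bounds on support and size hold.

Now let $\nu>0$. The number of bursts does not depend on $T$, and an offset block has $\sup_n\|\log(F^{<n})'\|_{C^1}=O(1/S)$. Apply Lemma~\ref{burst}(a) and the chain rule to $F^{\ge n}=F\circ(F^{<n})^{-1}$. We obtain $H$, independent of $T$ and $\kappa$, such that
\[
\sup_n\|(F^{\ge n})'\|_{C^1}\le H
\]
with probability at least $1-\varepsilon/4$. Fix a signal for which this holds.

Let $n(t)$ be the next switching of the noisy load, and consider the process $F^{\ge n(t)}(\phi_t)$. At time $-T$ it equals the noise-free final phase, and at time $0$ it equals the actual phase. It does not jump at switchings. By It\^o's formula and (\ref{noise}), its total change has expected modulus at most $CH(\nu\sqrt T+\nu^2T)$. For small $c$, Markov's inequality completes the proof.
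\end{proof}

The signal depends on $K$, $\Phi$, $\varepsilon$ and $T$ only. It uses no measurements, and no knowledge of the number of loads or of their distribution over $K$.

\section{HETEROGENEITY AND NOISE}

\subsection{Weak signals}

Call a population \emph{spread} if, given $(A,B,h)$, the frequency $\omega$ has a conditional density bounded by a fixed constant. This holds, for example, when the thermal capacitance has a bounded density and is independent of the other physical parameters, all of them ranging over compact sets. Duty cycle $1/2$ is allowed in this subsection.

\begin{theorem}\label{weak}
Let a spread population with common noise intensity $\nu$ start in steady state at time $-T$, where $T\ge2$. Put $T_*=\min(T,\nu^{-2})$. For every $\varepsilon>0$ there is $c>0$, independent of $T$ and $\nu$, with the following property. If $\nu\le c$, then every signal that vanishes before $-T$ and has
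\[
\|u\|\le\frac{c}{\sqrt{T_*}\,\log T_*}
\]
gives $|y(0)-\bar y|\le\varepsilon$.
\end{theorem}

\begin{proof}
By conditioning, we may take $u$ deterministic. Put $\delta=\|u\|$. It suffices to show that $y(0)\to\bar y$ along every sequence with $\nu\to0$ and $\delta\sqrt{T_*}\log T_*\to0$.

Fix $\Lambda\ge1$ and let $T_0=\min(T,\Lambda\nu^{-2})$. Then
\begin{equation}\label{small}
\nu^2T_0\le\Lambda,\qquad\delta\sqrt{T_0}\log T_0\to0,\qquad\delta(\delta+\nu)T_0\to0 .
\end{equation}
We study the last $T_0$ units of time, relabeled as $[0,T_0]$, and set $\mathcal N_0=0$.

\medskip\noindent\emph{Removing the mean rotation.} Let $U(t)=\int_0^tu$, and put
\[
\tilde t=t-\lambda U(t),\qquad\psi_t=\phi_t-\lambda\omega U(t).
\]
Then $\omega t-\phi_t=\omega\tilde t-\psi_t$. Use integer translates of a smooth cutoff to write $u=\sum u_i$, with $u_i$ supported in $[i-1,i+1]$. Define $v_i(\tilde t)=u_i(t)$. These functions have size $O(\delta)$, and depend on the type only through $\lambda$.

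For integers $2\le i\le T_0-2$, the first-order contribution of $u_i$ to $\psi$ is
\[
D_i=\sum_n\gamma_ju_i(t_n)-\lambda\omega\int u_i ,
\]
where $t_n$ are the actual switching times. Its value at a frozen phase is
\begin{equation}\label{frozen}
V_i(\psi)=\sum_n\gamma_jv_i(\tau(\vartheta_n+\psi))-\lambda\omega\int v_i=\omega\sum_{p\ne0}\Gamma_p\,\hat v_i(p\omega)\,\ee(p\psi),
\end{equation}
by Poisson summation. Set $V_i=0$ for other $i$.

To compare the two, let $\Delta_i$ be the sum of $\delta$, of $(|x_{i-2}|-h)_+$, and of the oscillation of $\mathcal N$ on $[i-2,i+2]$. By (\ref{excursion}) and (\ref{noise}), $\Delta_i=O(\delta+\nu)$ in $L^2$. At switching $n$ we have $\omega t_n-\phi=\vartheta_n+O(\delta)$, and each jump of $\phi$ is $O(\delta)$. So $[i-2,i+2]$ contains $O(1+\Delta_i)$ switchings, and $\psi$ varies there by $O(\Delta_i)$. Each of these switchings satisfies
\[
\tilde t_n=\tau(\vartheta_n+\psi_i)+O(\Delta_i).
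\]
Suppose $\Delta_i$ is below a small constant. Then (\ref{position}), at times $i\pm2$, shows that every $n$ contributing to $V_i(\psi_i)$ is among these switchings. Hence
\[
|D_i-V_i(\psi_i)|\le C\delta\Delta_i .
\]
For larger $\Delta_i$ the same bound holds, because both terms are $O(\delta(1+\Delta_i))$.

We sum over $i$, allowing $O(\delta^2)$ for each switching and $O(\delta)$ for each switching near an endpoint. For $0\le t<t'\le T_0$ this gives
\begin{equation}\label{increment}
\psi_{t'}-\psi_t=\mathcal N_{t'}-\mathcal N_t+\sum_{t\le i<t'}V_i(\psi_i)+O\big(\delta+\delta(\delta+\nu)(t'-t)\big)\quad\text{in }L^2 .
\end{equation}

\medskip\noindent\emph{Averaging over frequency.} For a dyadic interval $I$ of integers, let $V_I=\sum_{i\in I}V_i$, and let $v_I$ be the corresponding sum of the $v_i$. By (\ref{frozen}) and the Cauchy--Schwarz inequality,
\[
\|V_I\|_{C^1}^2\le C\sum_{p\ge1}p^4|\hat v_I(p\omega)|^2 .
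\]
Fix $(A,B,h)$. Then $\lambda$, and hence $v_I$, does not depend on $\omega$. Integrate over the frequency range $[\omega_-,\omega_+]$ of $K$, and substitute $\xi=p\omega$. Since $\sum_{p\le\xi/\omega_-}p^3\le C\xi^4$, Plancherel's theorem gives
\[
\int_{\omega_-}^{\omega_+}\|V_I\|_{C^1}^2\,d\omega\le C\int|v_I''|^2\le C\delta^2|I| .
\]
Put $\mathsf v_l=(\sum_{|I|=2^l}\|V_I\|_{C^1}^2)^{1/2}$ for $0\le l\le\lceil\log_2T_0\rceil$, and $\mathsf v=\sum_l\mathsf v_l$. These numbers depend on the type but not on the noise. As the population is spread,
\begin{equation}\label{average}
\int\mathsf v\,d\mu\le C\delta\sqrt{T_0}\log T_0\to0 .
\end{equation}

\medskip\noindent\emph{Unfreezing the phase.} Hold $\psi$ constant after $T_0$. For a dyadic $I=[t,t')$, put
\[
Y_I=\sum_{i\in I}V_i(\psi_i),\qquad R_I=\psi_{t'}-\psi_t-Y_I .
\]
Let $\mathsf y_l$ and $\mathsf r_l$ be their $\ell^2$ norms over the intervals of length $2^l$. By (\ref{noise}), (\ref{small}) and (\ref{increment}), $\E\,\mathsf r_l^2\le C_\Lambda$.

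The defect $Y_I-V_I(\psi_t)$ vanishes when $|I|=1$. If $I$ has left and right halves $I_-$ and $I_+$, its defect differs from the sum of their defects by at most
\[
\|V_{I_+}\|_{C^1}\big(|Y_{I_-}|+|R_{I_-}|\big).
\]
Summing over the dyadic tree and using the Cauchy--Schwarz inequality at each level gives
\[
\mathsf y_l\le\mathsf v_l+\sum_{k<l}\mathsf v_k(\mathsf y_k+\mathsf r_k).
\]
For types with $\mathsf v\le1/2$, it follows that $\max_l\mathsf y_l\le2\mathsf v+2\sum_k\mathsf v_k\mathsf r_k$. The right side has mean at most $C_\Lambda\mathsf v$. Together with (\ref{increment}) and (\ref{average}), this proves
\begin{equation}\label{rigid}
\phi_{T_0}-\phi_0-\lambda\omega U(T_0)-\mathcal N_{T_0}\to0
\end{equation}
in probability under $\mu\otimes\mathbb P$. The signal thus acts on each type as a rigid rotation.

\medskip\noindent\emph{Mixing by noise.} The drift in (\ref{model}) is nonzero at both thresholds. By (\ref{excursion}), on any interval of length $\tau$ the load therefore follows a free cycle, up to errors in temperature and switching times that tend to zero in probability. This is uniform in the interval and the type. Let $\mathsf d(\kappa)\ge c>0$ and $\mathsf b(\kappa)$ be the cycle averages of $\zeta^2$ and $\frac12\partial_x\zeta$. The quadratic variation and the drift of $\mathcal N$ on $[0,T_0]$ are then $\nu^2T_0\mathsf d+o(1)$ and $\nu^2T_0\mathsf b+o(1)$ in $L^1$. Both are bounded by $C\Lambda$. For each fixed integer $p\neq0$, the exponential martingale of $\mathcal N$ gives
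\[
\E\big[\ee(p\mathcal N_{T_0})\,\big|\,\text{state at time }0\big]=\exp\big(\nu^2T_0(2\pi ip\,\mathsf b-2\pi^2p^2\mathsf d)\big)+o(1)\quad\text{in }L^1 .
\]
With (\ref{rigid}), we obtain
\[
\int|\E\,\ee(p\phi_{T_0})|\,d\mu\le e^{-cp^2\nu^2T_0}\int|\E\,\ee(p\phi_0)|\,d\mu+o(1).
\]
If $T_0=T$, then $\phi_0$ is uniform and the integral on the right is zero. Otherwise $\nu^2T_0=\Lambda$. In both cases the left side is at most $e^{-cp^2\Lambda}+o(1)$.

By (\ref{excursion}) and (\ref{position}), being ON at the final time means that the phase lies in a given arc of length $d$, up to margins that vanish in probability. The Erd\H os--Tur\'an inequality states that the probability of an arc differs from its length by at most $C/n+C\sum_{p=1}^n|\E\,\ee(p\phi)|/p$, for every $n\ge1$. Hence the upper limit of $|y-\bar y|$ at the final time is at most $Ce^{-c\Lambda}$. Since $\Lambda$ was arbitrary, the theorem follows.
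\end{proof}

\subsection{The critical signal size}

\begin{theorem}\label{law}
Let $\mu$ be a spread population on a compact set of types, with no mass at $d=1/2$. Let it start in steady state at time $-T$, with common noise intensity $\nu\ge0$, and put
\[
\delta_*=\max(T^{-1/2},\nu).
\]
For every $y^*\in[0,1]$ and $\varepsilon>0$ there are $c,C>0$, independent of $T$ and $\nu$, such that the following hold whenever $\delta_*\le c$, for signals that vanish before $-T$.
\begin{enumerate}
\item[(a)] Some deterministic signal with $\|u\|\le C\delta_*$ gives $|y(0)-y^*|\le\varepsilon$.
\item[(b)] Every signal with $\|u\|\le c\,\delta_*/\log(1/\delta_*)$ gives $|y(0)-\bar y|\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Theorem~\ref{weak}, since $T_*=\delta_*^{-2}$.

For (a), note that $\mu$ has no atoms, so there is a Borel set $E$ with $\mu(E)=y^*$. Choose compact sets $K_1\subset E$ and $K_0\subset K\setminus E$ that avoid $d=1/2$ and together carry all but $\varepsilon/2$ of the mass. Put $\Phi=-d/2$ on $K_1$ and $\Phi=-(1+d)/2$ on $K_0$. At time $0$, these phases are the midpoints of the ON and OFF periods.

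Apply Theorem~\ref{steer} on $K_0\cup K_1$ with a small tolerance, and call its constants $c',C'$. Use the lead time $T'=\min(T,(c'/\nu)^2)$, with no signal before $-T'$. The size of the signal is at most $C'/\sqrt{T'}\le C\delta_*$. By (\ref{excursion}), a load is close to its deadband at times $-T'$ and $0$ with probability close to one. By (\ref{position}), loads in $K_1$ are then ON and loads in $K_0$ are OFF at time $0$, except with probability $\varepsilon/2$. By Fubini's theorem, some realization of the signal leaves at most $\varepsilon/2$ of the mass of $K_0\cup K_1$ in the wrong state.
\end{proof}

\subsection{Damping and probing}

A stable linear model, such as the damped transfer function of \cite{kundu}, predicts $|y-\bar y|\le G\|u\|$ for some finite gain $G$. Consider a population as in Theorem~\ref{law}. Part (a), with $\varepsilon=1/8$ and $y^*\in\{0,1\}$, produces a deviation of at least $3/8$. Suppose the model is accurate to within $1/4$, at all times, for all signals below some fixed size. Then $G\ge c/\nu$ for small $\nu>0$, and no such model exists for $\nu=0$. A damping coefficient fitted to the decay caused by heterogeneity thus does not bound the response to general small signals.

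The same effect shows how much can be learned by probing.

\begin{corollary}
Let $\mu$ and $\mu'$ be compactly supported noise-free populations with no mass at $d=1/2$, started in steady state. Suppose that, for some $\delta>0$, they have the same aggregate response to every signal of size at most $\delta$ and of any duration. Then $\mu=\mu'$.
\end{corollary}

\begin{proof}
Given a Borel set $E$, choose $K_0,K_1$ as in the last proof, for both measures at once. For large $T$, the random signal of Theorem~\ref{steer} has size at most $\delta$. The common mean value of $y(0)$ is within $\varepsilon$ of both $\mu(E)$ and $\mu'(E)$. Let $\varepsilon\to0$.
\end{proof}

\section{CONCLUSION}

For a spread TCL population with no mass at duty cycle $1/2$, the critical size of a common setpoint signal is $\max(T^{-1/2},\nu)$, up to one logarithm. Below that scale, a population started in steady state stays near its baseline. Above it, an open-loop signal can bring the aggregate power close to any level between zero and full load, and can assign phases type by type.

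The results are asymptotic. The construction gives very large constants, and assumes constant ambient conditions and arbitrarily fine setpoint resolution, so it is not a practical controller as it stands. We do not know whether the logarithm in Theorem~\ref{weak} can be removed. That theorem also uses bounds on two derivatives of the signal, and the critical size for rapidly varying or discontinuous setpoints remains open.

\end{document}
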